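# Coordinatewise Approximation of Multi-Path Utility Max-Min Fairness with an Optimal Number of Utility Queries

Claude

*Autonomous unpublished manuscript*

***Abstract*—Utility max-min fairness shares a network among flows whose performance depends nonlinearly on bandwidth. For the case where routing is optimized together with the rates, Chou and Lin gave a lexicographic approximation, which can leave some flows far from their optimal rates. In this paper, we approximate all the optimal rates at once. Consider $n$ commodities in a network with $N$ nodes and $M$ links of integer capacity. The utilities are arbitrary continuous, strictly increasing functions whose values can be compared exactly. We compute a feasible allocation in which every commodity is within $\epsilon$ of its optimal rate and receives at least a $1-\epsilon$ fraction of it. The algorithm uses $O(n\log(nM\Delta U/\epsilon))$ utility evaluations and concurrent flow computations. Here $U$ bounds the rates, and $\Delta$ bounds the subdeterminants of the path matrix and can always be taken to be $(2N)^{M/2}$. The bound does not depend on the utility functions. We also give a family of networks on which this number of evaluations is necessary up to a constant factor, even for randomized algorithms.**

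## I. Introduction

When flows compete for the same links, equal bandwidth need not mean equal service. A file transfer benefits gradually from a higher rate, whereas a real-time stream may be useless below a threshold. Utility max-min fairness [3] accounts for this by applying the max-min criterion [2] to the utilities of the flows. Chou and Lin [1] studied this criterion when each flow may be split over several paths and the routing is part of the optimization.

Their exact algorithm solves a sequence of nonlinear programs. Their approximation algorithm replaces these programs by binary search over maximum concurrent flow (MCF) problems, and its guarantee is their Theorem 2. The guarantee compares sorted utility vectors, and it stops at an entry where the approximate vector exceeds the optimal one. Nothing is promised about later entries. As we show in Section IV, an allocation can meet this guarantee with exponentially small $\epsilon$ and give no bandwidth to a flow whose optimal rate is 1. In addition, the precision of the binary search is defined through the utility functions, and it is not bounded in terms of the size of the network.

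The difficulty comes from water-filling itself. An error at one utility level changes the capacity left for the next, and nonlinear utilities appear able to magnify it without limit. Later work on leximin optimization has therefore mostly used relaxed notions of approximation [11]–[13]. We show that, if errors are measured in *rates*, their magnification is bounded by a quantity that depends on the network alone. Our contributions are as follows.

First, we give an algorithm for networks with integer capacities and arbitrary continuous, strictly increasing utilities that can be compared exactly. It returns a feasible allocation $\hat r$ with

$$|\hat r_i-r_i^*|\le\epsilon\quad\text{and}\quad \hat r_i\ge(1-\epsilon)r_i^*\qquad\text{for every commodity } i,$$

where $r^*$ is the exact optimum (Theorem 3). It makes $O\big(n(M\log N+\log(nU/\epsilon))\big)$ MCF calls and utility evaluations, and fewer when a better subdeterminant bound is known. No concavity, smoothness or bound on slopes is assumed.

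Second, we obtain a guarantee on the utility of each commodity when the utilities are nonnegative and concave, polynomials with nonnegative coefficients, or Lipschitz (Corollary 1).

Finally, we prove a lower bound on the number of evaluations that matches the upper bound on a family of networks (Theorem 4). In particular, some networks with $O(n)$ links require $\Omega(n^2)$ evaluations even for constant $\epsilon$.

Section II discusses earlier work, and Section III fixes the model. Section IV gives a motivating example and our notions of approximation. Section V presents and analyzes the algorithm. Section VI proves the lower bound, and Section VII concludes.

## II. Related Work

For linear utilities, the multi-path max-min fair allocation can be computed exactly by a sequence of linear programs [4], [5]. Faster approximate methods for this case appear in [5], [8], [9], and the last two state per-demand factor guarantees. For nonlinear utilities, existence results and level-by-level methods are given in [1], [6], [7]. The exact versions of these methods require an exact solution of a nonlinear problem at each level.

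Coordinatewise approximation of sorted fair allocations was studied by Kleinberg, Rabani and Tardos [10] for unsplittable routing and load balancing. For general leximin problems, Henzinger et al. [11] regard the elementwise notion as too sensitive to early errors and study weaker ones. Hartman et al. [12] compute a solution that cannot be substantially improved at one sorted position without a loss at an earlier one. In later work [13], they compute a lottery whose utility vector is leximin-preferred to $\alpha$ times every feasible utility vector. Neither guarantee controls every coordinate.

The closest result on coordinatewise error is due to Abernethy, Schapire and Syed [14]. They prove that, if the set of utility vectors is a polytope, approximate progressive filling converges to the optimum as its tolerance tends to zero. They also show that this can fail for compact convex sets. With nonlinear utilities, the set of utility vectors is in general not even convex. To our knowledge, no earlier work gives a polynomial bound on the cost of approximating every optimal rate for arbitrary increasing utilities.

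Our proofs borrow several ideas. Deriving proximity from a decomposition into circuits follows Hochbaum and Shanthikumar [15]. Their algorithm minimizes a separable convex function in time polynomial in the largest subdeterminant, and Chubanov [17] later gave a polynomial algorithm for that problem without a restriction on subdeterminants. Greedy increments with decreasing step sizes were used by Hochbaum [16] for polymatroid constraints. Our analysis maintains one aggregated valid inequality, in the spirit of the method of simplices [18] and of online primal-dual algorithms [20]. Halving a bound on a single coordinate is familiar from [19]. What we add is a proximity theorem that uses only the order of utility values, a filling rule with a separate step size for each commodity, and the lower bound.

## III. Background

### A. Multi-Path Routing

The network has $N$ nodes and $M$ directed links with positive integer capacities $c_e$. Each of the $n$ commodities has a source, a different sink, and a nonempty set of allowed simple paths between them. Either all simple paths are allowed, as in [1], or the allowed paths are listed in the input.

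An allocation $r\in\mathbb R^n_{\ge0}$ is *feasible* if each commodity $i$ can send a total of $r_i$ over its allowed paths without overloading a link. The feasible allocations form a polytope $P$, the *rate region*. It is down-closed: if $0\le x\le y$ and $y\in P$, then $x\in P$. It contains $\frac1n\mathbf 1$, since all capacities are at least 1. We let $U\ge1$ be a power of two with $P\subseteq[0,U]^n$. The least power of two that is at least $\sum_e c_e$ will do.

One MCF computation [22] tests whether a nonzero rational vector $z\ge0$ lies in $P$. If it does not, linear programming duality supplies link lengths $y\ge0$ such that

$$a\cdot x\le b\quad\text{for all }x\in P,\qquad a\cdot z>b. \tag{1}$$

Here $a_i\ge0$ is the length of a shortest allowed path of commodity $i$, and $b=\sum_e c_ey_e$. The computation is a linear program of polynomial size, and we solve it exactly.

The *path matrix* has a row for each commodity, a row for each link, and a column for each allowed path. A column has ones in the rows of its commodity and its links, and zeros elsewhere. We let $\Delta\ge1$ be a known upper bound on the absolute values of its square subdeterminants.

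**Lemma 1:** One can always take $\Delta=(2N)^{M/2}$.

*Proof:* See the appendix. ∎

### B. Utility Max-Min Fairness

Commodity $i$ has a continuous, strictly increasing utility function $\phi_i:[0,\infty)\to\mathbb R$. Our algorithm evaluates these functions only at dyadic rationals in $[0,U]$, and it uses the values only to compare them with one another.

***Definition 1 (Optimal allocation [1], [3]):*** An allocation $r^*\in P$ is *optimal* if, whenever $x\in P$ and $x_i>r_i^*$, there is a commodity $j$ with $x_j<r_j^*$ and $\phi_j(r_j^*)\le\phi_i(r_i^*)$.

An optimal allocation exists [7], and we recall why. By compactness, some $r\in P$ lexicographically maximizes the vector of utilities sorted in increasing order. Suppose that $x$ and $i$ violate Definition 1 for $r$, and move slightly from $r$ toward $x$. Every commodity that loses rate stays above the level $\phi_i(r_i)$, and $i$ rises above that level. This improves the sorted vector, a contradiction. The optimal allocation is also unique, as Theorem 2 will show.

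## IV. Coordinatewise Approximation

### A. Motivation

The following network $G_{m,k}$, defined for integers $m\ge k\ge1$, doubles an error $k$ times. We will use it again for the lower bound. Its links are:

- $o_j\to o_j'$ and $o_j'\to u_0$, of capacity 1, for $1\le j\le2m$;
- $u_0\to v_0$, of capacity $m$;
- $v_t\to q_t$, $q_t\to q_t'$, $q_t'\to q_t''$, $q_t''\to u_{t+1}$ and $q_t\to u_{t+1}$, of capacity 1, for $0\le t\le k$;
- $u_{t+1}\to v_{t+1}$, of capacity 2, for $0\le t\le k$.

There are $n=4m+3k+3$ commodities, with source-sink pairs

$$A_j=(o_j,v_0),\quad B_j=(o_j,o_j'),\quad Z_t=(u_t,q_t''),\quad X_t=(v_t,v_{t+1}),\quad Y_t=(q_t',v_{t+1}).$$

All paths are allowed. Each commodity has a single path, except that $X_t$ may take a useless detour through $q_t'$. Using the name of a commodity for its rate, the rate region is given by nonnegativity and

$$\begin{gathered}A_j+B_j\le1,\qquad \sum_jA_j+Z_0\le m,\\ Z_t+X_t\le1,\qquad Z_t+Y_t\le1,\qquad X_t+Y_t+Z_{t+1}\le2,\end{gathered}\tag{2}$$

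where $Z_{k+1}=0$. In particular, we may take $U=1$.

Give $Z_t$ the utility $y\mapsto4t+4+y$, and give $X_t$ and $Y_t$ the utility $y\mapsto4t+6+y$. (Dividing all our example utilities by $4k+8$ puts their values on $[0,1]$ into the range $[0,1]$ used in [1].) Suppose that the other utilities satisfy

$$\phi_{A_j}(x_j)=\phi_{B_j}(1-x_j)\le2$$

for numbers $x_j\in(0,1)$ with $D=m-\sum_jx_j\ge0$. Then the optimal allocation is

$$A_j=x_j,\quad B_j=1-x_j,\quad Z_t=\min\{1,2^tD\},\quad X_t=Y_t=1-Z_t. \tag{3}$$

Indeed, this allocation satisfies (2). Each commodity either has the largest possible rate 1, or occurs in a tight inequality of (2) in which no other commodity has a higher utility. This gives Definition 1.

Now let every $A_j$ and $B_j$ have utility $1+y$, so that $x_j=1/2$ and $D=0$. The optimum gives $X_k$ the rate 1. Lower $A_1$ by $2^{-k}$, and set $Z_t=2^{t-k}$ and $X_t=Y_t=1-Z_t$. The new allocation is feasible. Its first $4m$ sorted utilities are within a factor $1+2^{-k}$ of the optimal ones, and the next is strictly larger than the optimal one. It therefore meets the approximation condition in [1, Definition 9] with $\epsilon=2^{-k}$, yet $X_k$ receives nothing.

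### B. Definitions

The example suggests asking for a guarantee on each commodity separately.

***Definition 2 (Coordinatewise $\epsilon$-approximation):*** An allocation $\hat r\in P$ is a *coordinatewise $\epsilon$-approximation* if, for every $i$,

$$|\hat r_i-r_i^*|\le\epsilon\qquad\text{and}\qquad\hat r_i\ge(1-\epsilon)r_i^*. \tag{4}$$

We reach this goal through a relaxation of Definition 1 whose tolerance is measured in rates.

***Definition 3 ($\delta$-fair allocation):*** Let $\delta\ge0$. An allocation $r\in P$ is *$\delta$-fair* if, whenever $x\in P$ and $x_i>r_i+\delta$, there is a commodity $j$ with

$$x_j<r_j\qquad\text{and}\qquad\phi_j(x_j)<\phi_i(r_i+\delta).$$

Every optimal allocation is 0-fair. Table I lists the main notation.

**TABLE I. Notation.**

| Symbol | Meaning |
|---|---|
| $P$, $U$ | rate region, and a bound on all rates |
| $\Delta$ | bound on the subdeterminants of the path matrix |
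| $\gamma$ | $(3n+2M)\Delta$ |
| $r^*$ | optimal allocation |
| $r_i$, $h_i$, $\chi_i$ | current rate, step size and counter of commodity $i$ |
| $L$ | number of step sizes used by each commodity |

## V. Multi-Path Utility Max-Min by Scaling

We first compute a $\delta$-fair allocation. We then show that such an allocation is close to the optimum, and finally choose $\delta$.

### A. SCALE_MP_UMMF

The algorithm never searches for a common utility level and never inverts a utility. Each commodity proposes an increase of its own size. If the proposals fit together, one of them is granted. If they do not, the commodities are charged in proportion to their share of a violated inequality, and those that have been charged enough halve their proposals.

Given $\delta\in(0,1]$, let

$$L=2\lceil\log_2(10nU/\delta)\rceil .$$

Start with $r_i=0$, $h_i=U$ and $\chi_i=0$ for all $i$. A commodity is *active* while $h_i>0$, and *saturated* afterwards. Repeat the following round until all commodities are saturated, and then return $r$.

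**Step 1 (Test):** Use one MCF call to decide whether $z=r+h$ lies in $P$. If so, perform Step 2. Otherwise perform Step 3.

**Step 2 (Raise):** Choose an active commodity $i$ minimizing $\phi_i(z_i)$, and set $r_i\leftarrow z_i$. We call $\phi_i(z_i)$ the *level* of this raise.

**Step 3 (Cut):** Let $(a,b)$ be as in (1). Compute $w_i=a_ih_i/(a\cdot h)$ for all $i$. Then, for each $i$:

1. add $\lfloor2nw_i\rfloor$ to $\chi_i$;
2. if $\chi_i\ge2n$, set $\chi_i\leftarrow0$ and $h_i\leftarrow h_i/2$;
3. if now $h_i=2^{-L}U$, set $h_i\leftarrow0$.

The vector $r$ never decreases. It stays in $P$, because $P$ is down-closed. Consequently, in Step 3,

$$0\le b-a\cdot r<a\cdot h, \tag{5}$$

so the weights $w_i$ are well defined. They sum to 1 and vanish on saturated commodities.

**Lemma 2:** There are at most $4nL$ cuts and at most $10nL$ raises. Moreover, if $r$ is the current vector when commodity $i$ becomes saturated, then

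$$x\in P,\ x\ge r\quad\Longrightarrow\quad x_i\le r_i+\delta. \tag{6}$$

*Proof:* Each cut adds at least $2n-n=n$ to the counters in total. A commodity uses at most $L$ positive step sizes, and it collects less than $4n$ at each of them. The total collected is thus at most $4n^2L$, and there are at most $4nL$ cuts.

For the rest of the analysis, we maintain an inequality $p\cdot x\le\beta$ that is valid on $P$. Initially $p=\mathbf 1/U$ and $\beta=n$. At each cut, using the values of $h$ before they are changed, we set

$$p\leftarrow p+\frac{a}{a\cdot h},\qquad\beta\leftarrow\beta+\frac{b}{a\cdot h}.$$

This preserves validity. It increases $p_i$ by $w_i/h_i$ for each active $i$, and it decreases no entry of $p$.

Suppose that commodity $i$ has just left the step size $s$. Its counter reached $2n$, so its weights $w_i$ during that step size sum to at least 1. Hence $p_i\ge1/s$. Together with the initial values, this shows that

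$$p_ih_i\ge\tfrac12\quad\text{if $i$ is active},\qquad p_i\ge2^{L-1}/U\quad\text{if $i$ is saturated}. \tag{7}$$

Consider the gap $\Gamma=\beta-p\cdot r$. It starts at $n$, and it is nonnegative because $r\in P$. By (5), a cut increases it by less than 1. By (7), a raise decreases it by at least $1/2$. It follows that $\Gamma\le n+4nL\le5nL$ at all times, and that there are at most $10nL$ raises.

Finally, suppose that $i$ has just become saturated, and let $x\in P$ with $x\ge r$. Then

$$p_i(x_i-r_i)\le p\cdot(x-r)\le\Gamma\le5nL.$$

By (7), $x_i-r_i\le10nLU2^{-L}$. Since $L$ is a positive even integer, $L\le2^{L/2}$. Therefore $x_i-r_i\le10nU2^{-L/2}\le\delta$. ∎

**Theorem 1:** SCALE_MP_UMMF returns a $\delta$-fair allocation. It uses at most $14nL$ MCF calls, at most $11nL$ utility evaluations, and $O(nL\log(2n))$ comparisons of utility values.

*Proof:* The number of MCF calls follows from Lemma 2. The test rate $z_i$ of an active commodity changes only when that commodity is raised or halves its step. If we store the values already computed, at most $10nL+nL$ evaluations are needed. We keep the values of the active commodities in a heap, which we update just before each raise. This gives the bound on comparisons.

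To prove fairness, let $r$ be the output, and let $x\in P$ satisfy $x_i>r_i+\delta$. Let $\bar r$ be the current vector when $i$ became saturated, so that $\bar r\le r$ and $\bar r_i=r_i$. By (6), some commodity $j$ has

$$x_j<\bar r_j\le r_j .$$

In particular $\bar r_j>0$, so $j$ was raised before $i$ became saturated.

Among all raises before that time, choose one of highest level $\tau$, and let $v\in P$ be its test vector. Every commodity $l$ that was active in the chosen round has $\phi_l(v_l)\ge\tau$. This includes $i$.

We claim that $\bar r\le v$. If commodity $l$ is not raised between the chosen round and the saturation of $i$, then $\bar r_l\le v_l$ by the definition of the test vector. Otherwise $l$ was active in the chosen round. Its last raise before the saturation of $i$ has level $\phi_l(\bar r_l)\le\tau\le\phi_l(v_l)$, and strict monotonicity gives $\bar r_l\le v_l$. This proves the claim.

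Applying (6) to $v$ now gives $v_i\le r_i+\delta$. Since $\phi_j(\bar r_j)$ is the level of one of the raises considered,

$$\phi_j(x_j)<\phi_j(\bar r_j)\le\tau\le\phi_i(v_i)\le\phi_i(r_i+\delta).$$

This is the condition in Definition 3. ∎

### B. Distance to the Optimal Allocation

The rate region has the following exchange property. The important point is (iii): every commodity that takes part in the exchange moves by a substantial amount.

**Lemma 3:** Let $\gamma=(3n+2M)\Delta$. For distinct $x,y\in P$, there is a nonzero $g\in\mathbb R^n$ such that

(i) each $g_i$ lies between $0$ and $y_i-x_i$;

(ii) $x+g\in P$ and $y-g\in P$;

(iii) each nonzero $g_i$ satisfies $|g_i|\ge\|y-x\|_\infty/\gamma$.

*Proof:* We decompose the difference of two routings into circuits. The details are in the appendix. ∎

**Theorem 2:** If $r$ is $\delta$-fair and $r^*$ is optimal, then $\|r-r^*\|_\infty\le\gamma\delta$. In particular, the optimal allocation is unique.

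*Proof:* Suppose that $\|r-r^*\|_\infty>\gamma\delta$. Apply Lemma 3 with $x=r$ and $y=r^*$. Every nonzero entry of the resulting vector $g$ has absolute value greater than $\delta$.

Some entry of $g$ is positive. Otherwise $r^*-g\in P$ would raise a rate of $r^*$ without lowering any. Among the commodities with $g_i>0$, choose $i$ to minimize $\phi_i(r_i^*)$.

The feasible vector $r+g$ gives $i$ more than $r_i+\delta$. By $\delta$-fairness, there is a commodity $j$ with $g_j<0$ and $\phi_j(r_j+g_j)<\phi_i(r_i+\delta)$. By (i), we have $r_j^*\le r_j+g_j$ and $r_i+\delta<r_i+g_i\le r_i^*$. Hence

$$\phi_j(r_j^*)<\phi_i(r_i^*).$$

The feasible vector $r^*-g$ gives $j$ more than $r_j^*$. By optimality, there is a commodity $l$ with $g_l>0$ and

$$\phi_l(r_l^*)\le\phi_j(r_j^*)<\phi_i(r_i^*).$$

This contradicts the choice of $i$. Uniqueness follows by taking $\delta=0$. ∎

Thus the error is magnified once by $\gamma$, however many utility levels there are and whatever the shapes of the utilities. The factor $\gamma$ may be exponential in $M$, but the cost in Theorem 1 is only logarithmic in $1/\delta$.

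### C. ϵ-SCALE_MP_UMMF

Given a rational $\epsilon\in(0,1)$, the complete algorithm is as follows.

**Step 1:** Set $\theta=\epsilon/(2U)$ and $\delta=\theta/(n\gamma)$.

**Step 2:** Run SCALE_MP_UMMF to obtain a $\delta$-fair allocation $r$.

**Step 3:** Return $\hat r=(1-\theta)r+\frac\theta n\mathbf 1$, with a routing found by one more MCF call.

**Theorem 3 (Main theorem):** For every network with positive integer capacities and all continuous, strictly increasing utilities, ϵ-SCALE_MP_UMMF returns a coordinatewise $\epsilon$-approximation. It uses $O(nL)$ MCF calls, $O(nL)$ utility evaluations and $O(nL\log(2n))$ exact comparisons of utility values, where

$$L=O\!\left(\log\frac{nM\Delta U}{\epsilon}\right).$$

With the value of $\Delta$ from Lemma 1, $L=O\big(M\log N+\log(nU/\epsilon)\big)$. Apart from evaluating and comparing utilities, the algorithm then runs in time polynomial in the encoding lengths of the network and of $\epsilon$.

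*Proof:* The vector $\hat r$ is feasible, as a convex combination of $r$ and $\frac1n\mathbf 1$. Theorems 1 and 2 give $|r_i-r_i^*|\le\theta/n$ for every $i$. Therefore

$$\hat r_i\ge(1-\theta)\Big(r_i^*-\frac\theta n\Big)+\frac\theta n\ge(1-\theta)r_i^*\ge(1-\epsilon)r_i^*,$$

and

$$|\hat r_i-r_i^*|\le(1-\theta)\frac\theta n+\theta\Big|\frac1n-r_i^*\Big|\le2\theta U=\epsilon .$$

The operation counts follow from Theorem 1 and the choice of $\delta$. All test rates are multiples of $2^{-L}U$ in $[0,2U]$, and all counters are integers below $4n$. Hence every linear program and every arithmetic operation has polynomial size. ∎

When the utilities are explicit piecewise polynomials with rational data, evaluations and comparisons also take polynomial time. This covers, for example, strictly increasing piecewise linear interpolations of the empirical demand distributions used in [1].

Theorem 3 concerns rates. Under mild regularity it also controls each utility.

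**Corollary 1:** Let $\hat r$ be the output of ϵ-SCALE_MP_UMMF.

(a) If $\phi_i$ is nonnegative and concave, then $\phi_i(\hat r_i)\ge(1-\epsilon)\phi_i(r_i^*)$.

(b) If $\phi_i$ is a polynomial of degree $d$ with nonnegative coefficients, then $\phi_i(\hat r_i)\ge(1-\epsilon)^d\phi_i(r_i^*)$.

(c) Suppose that all utilities are $\Lambda$-Lipschitz on $[0,U]$, and that $0<\mu\le\min_j\phi_j(1/n)$. If the algorithm is run with accuracy $\epsilon\min\{1,\mu/\Lambda\}$, then $|\phi_i(\hat r_i)-\phi_i(r_i^*)|\le\epsilon\,\phi_i(r_i^*)$ for every $i$. This adds only $O(\log(2+\Lambda/\mu))$ to $L$.

*Proof:* Parts (a) and (b) follow from the second inequality in (4). For $s\in[0,1]$, we have $\phi_i(sy)\ge s\phi_i(y)$ in case (a), and $\phi_i(sy)\ge s^d\phi_i(y)$ in case (b).

In (c), the first inequality in (4) bounds each utility error by $\epsilon\mu$. The optimum maximizes the smallest utility, and $\frac1n\mathbf 1$ is feasible. Hence $\phi_i(r_i^*)\ge\mu$ for all $i$. ∎

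When its hypothesis holds for all commodities, each part bounds every entry of the sorted utility vector. In [1, Theorem 2], only an initial segment of that vector is bounded.

## VI. A Matching Lower Bound

We now evaluate the algorithm against the best possible number of utility queries. A query names a commodity $i$ and a real number $y\ge0$, and returns $\phi_i(y)$ exactly. The network is known in advance, and all other computation is free.

### A. Setup

We use the network $G_{m,k}$ of Section IV-A, with the utilities given there for $Z_t$, $X_t$ and $Y_t$. It has $O(n)$ links and $U=1$. We show in the appendix that $\Delta=6^{4k+4}$ is a valid subdeterminant bound. On this network, Theorem 3 therefore uses

$$O\big(n(k+\log(n/\epsilon))\big) \tag{8}$$

evaluations.

Let $K=\lfloor2^k/(3\epsilon)\rfloor$. We hide a number $x_j$ from the grid $\{1/K,\dots,(K-1)/K\}$ in the utility of $A_j$. Put $\phi_{B_j}(y)=1+y$ and

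$$\phi_{A_j}(y)=\begin{cases}y,&y\le x_j-\frac1{3K},\\ 2-x_j,&y=x_j,\\ 2+y,&y\ge x_j+\frac1{3K},\end{cases}$$

with linear interpolation on the two remaining intervals. These functions are continuous, strictly increasing and piecewise linear. Whenever $\sum_jx_j\le m$, the optimum is given by (3).

### B. Number of Utility Evaluations

**Theorem 4:** There is an absolute constant $K_0$ with the following property. Let $m\ge k\ge1$ and $0<\epsilon\le1/3$, with $2^k/\epsilon\ge K_0$. Suppose that a randomized algorithm makes at most $T$ queries. Suppose also that, for all continuous, strictly increasing, piecewise linear utilities on $G_{m,k}$, it returns with probability at least $2/3$ a feasible allocation that satisfies the first inequality of (4) for all $i$, or the second for all $i$. Then

$$T=\Omega\big(n(k+\log(1/\epsilon))\big).$$

*Proof:* We use the utilities of Section VI-A. Either guarantee determines the optimal rate of $Z_k$ to within $\epsilon$. For the second guarantee, this follows from $Z_k+X_k\le1$, which is tight in (3).

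The only informative queries are those to some $\phi_{A_j}$. The answer at $y$ is determined by whether $x_j$ is smaller than, equal to, or larger than a grid point nearest to $y$. We may reveal this three-way outcome to the algorithm. Once its random bits are fixed, the algorithm is then a decision tree with at most $3^T$ leaves. The grid vectors $x$ that reach a given leaf form a product of grid intervals.

Choose $x_1,\dots,x_m$ independently and uniformly from the $Q=K-2$ values $2/K,\dots,(K-1)/K$. Set $x_{m+l}=1-x_l$ for $1\le l\le m$. Choose $j$ uniformly from $\{1,\dots,m\}$, and let $x^{(j)}$ be obtained from $x$ by lowering $x_j$ by $1/K$.

By (3), the optimal rate of $Z_k$ is 0 for $x$. For $x^{(j)}$ it is $\min\{1,2^k/K\}\ge3\epsilon$. No output is correct for both inputs. When run on both with the same random bits, the algorithm succeeds on both with probability at least $1/3$. We can therefore fix the bits so that $x$ and $x^{(j)}$ reach different leaves with probability at least $1/3$ over $x$ and $j$.

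Call $j\le m$ *pinned* for $x$ if these two leaves differ. In that case $x_j$ is the smallest point of the $j$-th interval of the leaf reached by $x$. The expected fraction of pinned indices is at least $1/3$. Hence at least $Q^m/6$ of the $Q^m$ choices of $x$ have at least $m/6$ pinned indices.

A single leaf is reached by at most $2^mQ^{5m/6}$ of these vectors. Indeed, there are at most $2^m$ choices for the set of pinned indices, and the leaf determines the coordinates in that set. Thus

$$3^T\,2^m\,Q^{5m/6}\ge Q^m/6,$$

which gives

$$T\log_23\ge\frac m6\log_2Q-m-\log_26 .$$

For a sufficiently large $K_0$, the right side is $\Omega(m\log(2^k/\epsilon))$. Since $n\le10m$, the theorem follows. ∎

Whenever also $2^k/\epsilon\ge n$, this lower bound agrees with (8) up to a constant factor. Taking $k=m$ and $\epsilon=1/3$ shows that $\Omega(n^2)$ evaluations can be needed at constant accuracy. So the term $n\log\Delta$ in Theorem 3 cannot be removed, and neither can the term $n\log(1/\epsilon)$.

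## VII. Conclusion

We have shown that every rate of the multi-path utility max-min fair allocation can be approximated with polynomially many operations, for all continuous, strictly increasing utilities that can be compared exactly. The cost is logarithmic in $1/\epsilon$ and independent of the utilities. The number of utility evaluations is optimal up to a constant factor on the networks $G_{m,k}$ when $2^k/\epsilon\ge\max\{n,K_0\}$.

The lower bound does not apply to MCF calls. It remains open whether many of those calls can be avoided, or whether they can be replaced by low-accuracy flow computations.

## Appendix

*Proof of Lemma 1:* Consider a square submatrix of the path matrix. Its commodity rows have disjoint supports. If one of them is zero, the determinant vanishes. Otherwise, for each commodity row, choose a column with a one in that row and subtract it from the other columns with a one in that row. Then expand the determinant along the commodity rows.

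What remains is a square matrix with at most $M$ link rows. Each column is the restriction of a path indicator or of a difference of two path indicators. It therefore has entries in $\{0,\pm1\}$, and at most $2N$ of them are nonzero. Hadamard's inequality bounds the absolute value of the determinant by $(2N)^{M/2}$. ∎

*Proof of Lemma 3:* Introduce a flow variable $f_\pi$ for each allowed path $\pi$ and a slack variable $\sigma_e$ for each link. Then $P$ is the projection onto $r$ of the nonnegative solutions $(r,f,\sigma)$ of

$$\sum_{\pi\text{ of commodity }i}f_\pi-r_i=0\quad\text{for all }i,\qquad\sum_{\pi\ni e}f_\pi+\sigma_e=c_e\quad\text{for all }e.$$

Let $H$ be the matrix of this system. It consists of the path matrix and signed unit columns, so its subdeterminants are at most $\Delta$ in absolute value.

For fixed $r\in P$, a basic solution has at most $n+M$ nonzero entries in $(f,\sigma)$. Choose such solutions $\xi$ and $\zeta$ above $x$ and $y$, respectively. Then $\zeta-\xi$ lies in $\ker H$ and has at most $3n+2M$ nonzero entries.

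A *circuit* is a nonzero vector of $\ker H$ with inclusion-minimal support. We use two standard facts. First, every nonzero $\omega\in\ker H$ is a sum of at most $|\operatorname{supp}\omega|$ circuits, whose nonzero entries have the same signs as the corresponding entries of $\omega$ [21]. Second, by Cramer's rule, each circuit is proportional to a vector whose nonzero entries are subdeterminants of $H$, up to sign. Since $H$ is integral, the ratio of any two nonzero entries of a circuit is at most $\Delta$ in absolute value.

Decompose $\zeta-\xi$ in this way, and choose $i$ with $|y_i-x_i|=\|y-x\|_\infty$. Some circuit $\psi$ in the sum has an $r_i$-entry of absolute value at least $\|y-x\|_\infty/(3n+2M)$. All its nonzero entries thus have absolute value at least $\|y-x\|_\infty/\gamma$.

Because the signs agree, each entry of $\psi$ lies between 0 and the corresponding entry of $\zeta-\xi$. Hence $\xi+\psi$ and $\zeta-\psi$ are nonnegative solutions of the system. The $r$-part $g$ of $\psi$ satisfies (i)–(iii). ∎

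*Subdeterminants of $G_{m,k}$:* The commodities $Z_t$, $X_t$ and $Y_t$ contribute $4(k+1)$ columns to the path matrix, each with at most six ones. Expanding along those that occur in a square submatrix bounds its determinant by $6^{4k+4}$ times the largest absolute subdeterminant of the columns of the $A_j$ and $B_j$.

Within the latter columns, only the rows of the links $o_j\to o_j'$ and $u_0\to v_0$ contain more than one nonzero entry. On these rows, the columns of the $A_j$ form the incidence matrix of a star, and those of the $B_j$ are unit vectors. This matrix is totally unimodular, and it remains so after adding rows with at most one entry equal to 1 and all others zero. Hence $\Delta=6^{4k+4}$ is valid. ∎

## References

[1] J. Chou and B. Lin. Optimal multi-path routing and bandwidth allocation under utility max-min fairness. In *IEEE IWQoS*, 2009.

[2] D. Bertsekas and R. Gallager. *Data Networks*. Prentice-Hall, 1987.

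[3] Z. Cao and E. W. Zegura. Utility max-min: An application-oriented bandwidth allocation scheme. In *IEEE INFOCOM*, 1999.

[4] D. Nace and J. B. Orlin. Lexicographically minimum and maximum load linear programming problems. *Operations Research*, 55(1), 2007.

[5] M. Allalouf and Y. Shavitt. Centralized and distributed algorithms for routing and weighted max-min fair bandwidth allocation. *IEEE/ACM Transactions on Networking*, 16(5), 2008.

[6] H. Luss. On equitable resource allocation problems: A lexicographic minimax approach. *Operations Research*, 47(3):361–378, 1999.

[7] B. Radunović and J.-Y. Le Boudec. A unified framework for max-min and min-max fairness with applications. *IEEE/ACM Transactions on Networking*, 15(5):1073–1083, 2007.

[8] C.-Y. Hong et al. Achieving high utilization with software-driven WAN. In *ACM SIGCOMM*, 2013.

[9] P. Namyar et al. Solving max-min fair resource allocations quickly on large graphs. In *USENIX NSDI*, 2024. arXiv:2310.09699.

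[10] J. Kleinberg, Y. Rabani, and É. Tardos. Fairness in routing and load balancing. In *IEEE FOCS*, 1999.

[11] M. Henzinger, C. Peale, O. Reingold, and J. H. Shen. Leximax approximations and representative cohort selection. In *FORC*, 2022. arXiv:2205.01157.

[12] E. Hartman, A. Hassidim, Y. Aumann, and E. Segal-Halevi. Leximin approximation: From single-objective to multi-objective. In *ECAI*, 2023. arXiv:2303.12506.

[13] E. Hartman, Y. Aumann, A. Hassidim, and E. Segal-Halevi. Reducing leximin fairness to utilitarian optimization. In *AAAI*, 2025. arXiv:2409.10395.

[14] J. Abernethy, R. E. Schapire, and U. Syed. Lexicographic optimization: Algorithms and stability. In *AISTATS*, 2024. arXiv:2405.01387.

[15] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862, 1990.

[16] D. S. Hochbaum. Lower and upper bounds for the allocation problem and other nonlinear optimization problems. *Mathematics of Operations Research*, 19(2), 1994.

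[17] S. Chubanov. A polynomial-time descent method for separable convex optimization problems with linear constraints. *SIAM Journal on Optimization*, 26(1), 2016.

[18] B. Yamnitsky and L. A. Levin. An old linear programming algorithm runs in polynomial time. In *IEEE FOCS*, 1982.

[19] S. Chubanov. A polynomial projection algorithm for linear feasibility problems. *Mathematical Programming*, 153, 2015.

[20] N. Buchbinder and J. Naor. Online primal-dual algorithms for covering and packing. *Mathematics of Operations Research*, 34(2), 2009.

[21] R. T. Rockafellar. The elementary vectors of a subspace of $\mathbb R^N$. In *Combinatorial Mathematics and Its Applications*, University of North Carolina Press, 1969.

[22] F. Shahrokhi and D. W. Matula. The maximum concurrent flow problem. *Journal of the ACM*, 37(2), 1990.
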